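\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\PUPE}{\mathrm{PUPE}}

\begin{document}

\title{The Capacity of Relaxed Maximum-Likelihood Subset Recovery in Many-Access Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study subset recovery in the unsourced Gaussian multiple-access channel with blocklength $n$, $\beta n$ active users, fixed power per user, and a shared codebook of polynomial size. The decoder relaxes the maximum-likelihood search to least squares over nonnegative vectors, with an optional linear penalty, optional unit upper bounds, and an optional sum constraint. This class includes nonnegative least squares, the nonnegative LASSO, and least squares over the convex hull of all candidate subsets. We determine its first-order capacity, optimized over all codebooks and all message distributions whose atoms are at most $n^{-1-\delta}$ for some $\delta>0$. For $\beta<1/2$, it is exactly the fraction $1-\beta$ of the sum capacity, so the relaxation costs one channel use per active user. For $\beta>1/2$, the per-user error probability cannot vanish. The converse shows that any codebook that works with such a decoder also works under unknown user gains. Achievability uses deterministic spherical codebooks. For $n^d$ equiprobable messages, $d>1$, the largest supportable $\beta$ lies between $1/\lfloor 2d\rfloor$ and $\min\{1/2,1/(2d-1)\}$.
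\end{abstract}

\section{Introduction}

Machine-type networks must serve many uncoordinated devices with a receiver of modest complexity. In unsourced random access (URA), the devices share one codebook and the receiver recovers the unordered set of their messages \cite{Polyanskiy}. In the many-access regime, the number $K$ of active devices grows with the blocklength $n$ \cite{Chen}. Maximum-likelihood (ML) decoding searches over all $K$-subsets of the $M$ codewords, so practical receivers often solve a convex relaxation such as nonnegative least squares (NNLS) \cite{CCS}.

Mirhosseini \cite{Mir} proposed a geometric way to shorten the search when $K=\beta n$ and $M=n^d$. The receiver first keeps the codewords in a spherical cap centered on the observation, and then applies ML decoding. That cap still holds at least about half of the codebook, and \cite{Mir} asks for a finer relation between the load $\beta$ and the cap. A convex relaxation is also a cap rule. Its axis is the residual of the fit, and its cap can be small enough to hold only $O(n)$ codewords. This leads to the question studied here: if the codebook is designed for the relaxation, which loads and rates are possible?

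Existing results concern particular matrices. For Gaussian codebooks and $d>2$, ML decoding has threshold $\beta=1/(2d-2)$, which meets the sum capacity \cite{RXZ}. Exact recovery by linear programming or the LASSO needs $n$ of order $K\log(M/K)$ for these codebooks \cite{DT09,Wainwright}, which excludes every fixed $\beta>0$. The barrier for convex penalties in \cite{CM} is also specific to Gaussian matrices. Moment curves permit noiseless nonnegative recovery from $2K+1$ measurements \cite{DT05}, and robust versions have a noise amplification that depends on the matrix \cite{ZJ}. To our knowledge, neither a sharp converse valid for every codebook nor a matching construction was known in the many-access regime.

We prove both, for least-squares relaxations with linear penalties and for codebooks of polynomial size in which each message has probability at most $n^{-1-\delta}$. When the message distribution may be chosen and $\beta<1/2$, the best throughput is
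\[
(1+o(1))\,\frac{n-K}{2}\log(1+KP).
\]
The sum capacity has $n$ in place of $n-K$. The loss persists when the relaxation is told that every coefficient lies in $[0,1]$ and that the coefficients sum to $K$. Loads $\beta>1/2$ are impossible for these decoders. The full statement is Theorem~\ref{thm:main}.

The converse has three ingredients. A leave-one-out argument shows that the upper bounds are almost never active. As a result, the messages stay identifiable when the users receive unknown gains. We then choose gains that force each user to waste a full dimension, however the codebook distributes its energy. The count $n-K$ parallels noncoherent communication \cite{ZT}, and the choice of gains resembles power control for linear receivers \cite{UY}. The construction combines slotting \cite{OP}, the trigonometric moment curve, and the minimal-norm certificates of Duval and Peyr\'e \cite{DP15,DP17}.

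\emph{Notations}: Logarithms are natural, $[M]=\{1,\dots,M\}$, $e_m$ is a standard basis vector, $\one$ is the all-ones vector, and $\one_{\cU}$ is the indicator vector of $\cU$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. A set used as a subscript selects entries or columns. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{System Model}

Fix $\beta,P>0$ and let $K=\lfloor\beta n\rfloor$. A code consists of a matrix $A=[a_1,\dots,a_M]\in\R^{n\times M}$ with $\|a_m\|^2\le nP$ and a distribution $\pi$ on $[M]$. It is \emph{spherical} if $\|a_m\|^2=nP$ for all $m$. The messages $\bm=(m_1,\dots,m_K)$ are i.i.d.\ with law $\pi$. Put $\cS=\{m_1,\dots,m_K\}$ and $x^*=\sum_j e_{m_j}$. The receiver observes
\begin{equation}
Y=Ax^*+Z,\qquad Z\sim\mathcal N(0,\Id_n),
\end{equation}
with $Z$ independent of $\bm$.

A sequence of codes is \emph{admissible} if, for some constants $C,\delta>0$ and all large $n$,
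\begin{equation}\label{eq:adm}
M\le n^C,\qquad \max_m\pi(m)\le n^{-1-\delta}.
\end{equation}
This includes $\lfloor n^d\rfloor$ equiprobable messages for every $d>1$. Collisions are then rare, since $\E[K-|\cS|]\le K^2n^{-1-\delta}=o(n)$. The \emph{efficiency} of a code is
\begin{equation}
\eta_n=\frac{K\,(H(\pi)-\log K)}{\frac n2\log(1+KP)} .
\end{equation}
The numerator is the entropy of the unordered messages up to $o(n\log n)$, and the denominator is the sum capacity of the block.

\begin{defn}(\textit{Relaxed ML decoder}):
Choose $b\in\{1,\infty\}$ and $c\in[0,\infty)^M$. The decoder computes
\begin{equation}\label{eq:dec}
\hat x\in\arg\min_{0\le x\le b\one}\ \tfrac12\|Y-Ax\|^2+\langle c,x\rangle ,
\end{equation}
optionally under a feasible constraint $\langle\one,x\rangle=t$. It outputs the set $\hat\cS$ of indices of the $K$ largest entries of $\hat x$. The parameters may depend on the code, but not on $Y$.
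\end{defn}

Without the sum constraint, $b=\infty$ gives NNLS when $c=0$ and the nonnegative LASSO when $c$ is a positive multiple of $\one$. The choice $b=1$, $c=0$, $t=K$ replaces the indicators of $K$-subsets by their convex hull. The per-user error probability is
\begin{equation}
\PUPE=\E\Big[\max\frac1K\big|\{j:m_j\notin\hat\cS\}\big|\Big],
\end{equation}
where the maximum is over all minimizers and all ways of breaking ties. A \emph{reliable scheme} is an admissible sequence of codes with relaxed ML decoders for which $\PUPE\to0$.

\section{Cap Subsets}

Let $R=Y-A\hat x$ and $g_m=\langle R,a_m\rangle-c_m$. A feasible $\hat x$ is optimal if and only if, for some $\theta\in\R$,
\begin{equation}\label{eq:kkt}
\hat x_m>0\Rightarrow g_m\ge\theta,\qquad \hat x_m<b\Rightarrow g_m\le\theta ,
\end{equation}
where $\theta=0$ if there is no sum constraint.

\begin{defn}(\textit{Residual cap}):
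The residual cap is $\{m:g_m\ge\theta\}$, and its boundary is $\{m:g_m=\theta\}$. The saturated set is $\cU=\{m:\hat x_m=b\}$, which is empty if $b=\infty$.
\end{defn}

For a spherical code, constant $c$ and $R\ne0$, these are the codewords in a spherical cap with axis $R/\|R\|$. When $\hat x=0$, the axis is $Y/\|Y\|$, as in \cite{Mir}.

Call $(A,c)$ \emph{generic} if $c>0$ and every square submatrix of the matrix obtained by stacking $A$, $\one^{\mathsf T}$ and $c^{\mathsf T}$ is nonsingular. Deleting columns preserves this property.

\begin{thm}\label{thm:cap}
(a) If $(A,c)$ is generic, then for every observation the minimizer is unique and the boundary has at most $n+1$ elements.

(b) Every reliable scheme can be made generic, with the same $\pi$, while remaining reliable.

(c) For a generic reliable scheme, there is $\epsilon_n\to0$ such that w.h.p.\ $|\cU|\le\epsilon_n n$ and all but $\epsilon_n n$ users satisfy $0<\hat x_{m_j}<b$.
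\end{thm}

\begin{proof}
The main point is (c). A user with $\hat x_{m_j}=1$ is cancelled exactly. We show that its message must then lie in a set of size $O(n)$ determined by the other users and the noise, which is unlikely by \eqref{eq:adm}. Appendix~\ref{app:cap} gives the full proof.
\end{proof}

By (b), we assume genericity in all converse arguments. By (c), almost all active codewords lie on the boundary of the cap. The number of possible boundaries is limited by the following consequence of the Upper Bound Theorem.

\begin{thm}(\textit{McMullen}) \cite{McMullen}\label{thm:ubt}
A $p$-dimensional polytope with at most $N$ vertices has at most $2\binom{N}{\lfloor p/2\rfloor}$ facets.
\end{thm}

\begin{thm}\label{thm:half}
If a reliable scheme exists, then $\beta\le1/2$.
\end{thm}

\begin{proof}
Fix a large integer $L$. Draw $LK$ i.i.d.\ messages, and let the users send those indexed by an independent uniform $K$-subset $\cI\subset[LK]$. Let $\mathcal X$ be the set of indices whose message is repeated in the sample or belongs to $\cU$. By \eqref{eq:adm} and Theorem~\ref{thm:cap}, $|\mathcal X|=o(n)$ w.h.p.

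The points $(a_m,c_m)\in\R^{n+1}$ indexed by $[LK]\setminus\mathcal X$ are in affine general position. By \eqref{eq:kkt}, they lie in the half-space $g_m\le\theta$, and all but $o(n)$ of the active ones lie on its bounding hyperplane. These active points therefore lie in one facet of the convex hull, and a facet contains exactly $n+1$ of the points.

Given the sample, we can thus describe $\cI$ w.h.p.\ by $\mathcal X$, a facet, a subset of that facet, and $o(n)$ further indices. By Theorem~\ref{thm:ubt}, the number of descriptions is at most
\[
e^{o(n)}2^{n}\binom{LK}{\lfloor (n+1)/2\rfloor}\le e^{o(n)}2^n(2e\beta L)^{n/2}.
\]
But $\cI$ is uniform on $\binom{LK}{K}\ge L^K$ sets. Hence $L^\beta\le2(2e\beta L)^{1/2}$, and letting $L\to\infty$ gives $\beta\le1/2$.
\end{proof}

\section{Decoding with Unknown Gains}

We now send the same codewords through an auxiliary channel. Let $\Lambda=\log\log n$, and let $\tau$ be the least power of two with $\tau\ge\sqrt{nP}$. A \emph{gain profile} is a function $W=W(\bm)$ with values in $\{1,2,4,\dots,\tau\}^K$. For $\sigma>0$, define
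\begin{equation}
B=[W_1a_{m_1},\dots,W_Ka_{m_K}],\qquad V_\sigma=BG+\sigma Z,
\end{equation}
where $G\sim\mathcal N(\Lambda\one,\Id_K)$ is independent of $(\bm,Z)$. The next theorem says that $V_1$ nearly identifies the messages, up to the $\log n$ nats per user needed to order them.

\begin{thm}\label{thm:blind}
Consider a generic reliable scheme and any gain profile. Let $\Omega$ be a function of $\bm$ that determines a set $\cJ\subseteq[K]$. Then
\begin{equation}\label{eq:blind}
H(\bm_{\cJ}\mid V_1,\Omega)\le\E|\cJ|\log n+o(n\log n).
\end{equation}
\end{thm}

\begin{proof}
Without upper bounds, adding a nonnegative combination of boundary codewords to the observation leaves the residual unchanged. Theorem~\ref{thm:cap} lets us remove the upper bounds by listing $o(n)$ exceptions. See Appendix~\ref{app:blind} for the details.
\end{proof}

In the other direction, a user cannot be identified if noise and the gain fluctuations of other users cover its codeword. Write $B_j$ for the columns of $B$, and define the signal-to-interference-plus-noise ratio
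\begin{equation}
\SINR_j=B_j^{\mathsf T}\Big(\sigma^2\Id+\sum_{i\ne j}B_iB_i^{\mathsf T}\Big)^{-1}B_j .
\end{equation}
Let $Q=(\Id+\sigma^{-2}B^{\mathsf T}B)^{-1}$. For $\cI\subseteq[K]$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
(Q_{\cI\cI})^{-1}=\Id+B_{\cI}^{\mathsf T}\big(\sigma^2\Id+B_{\cI^c}B_{\cI^c}^{\mathsf T}\big)^{-1}B_{\cI}.
\end{equation}
In particular, $Q_{jj}=1/(1+\SINR_j)$.

\begin{thm}\label{thm:mask}
Consider any code, gain profile and $\sigma>0$, and let $\cJ=\{j:\SINR_j\le4\Lambda\}$. There is a function $\Omega$ of $\bm$ that determines $\cJ$ and satisfies
\begin{equation}\label{eq:mask}
H(\bm_{\cJ}\mid V_\sigma,\Omega)\ge\E\sum_{j\in\cJ}\log\frac1{\pi(m_j)}-O(n\Lambda^7).
\end{equation}
\end{thm}

\begin{proof}
The paving theorem of \cite{MSS} splits $\cJ$ into $O(\Lambda^4)$ groups on which the matrix \eqref{eq:schur} has norm $O(\Lambda)$. The output reveals only $O(n\Lambda^3)$ nats about each group, even when all other messages are known. Appendix~\ref{app:mask} carries this out.
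\end{proof}

\begin{thm}\label{thm:conv}
Every reliable scheme has $\limsup_n\eta_n\le1-\beta$.
\end{thm}

\begin{proof}
First take $W=\one$ and $\sigma=1$. Write $\SINR_j^0$ for the resulting ratios, and let $\cJ_0=\{j:\SINR_j^0\le4\Lambda\}$. By \eqref{eq:adm}, \eqref{eq:blind} and \eqref{eq:mask},
\[
(1+\delta)\,\E|\cJ_0|\log n\le\E|\cJ_0|\log n+o(n\log n),
\]
so $\E|\cJ_0|=o(n)$.

Next we build a gain profile for $\sigma=\tau$. Start from $W=\one$, where every $\SINR_j\le1$ by the power constraint. As long as some $j$ has $\SINR_j\le\Lambda$ and $W_j<\tau$, double $W_j$ for the first such $j$. This multiplies $\SINR_j$ by four and does not increase any other ratio. The process therefore stops with
\begin{equation}\label{eq:pc1}
\SINR_j\le4\Lambda\quad\text{for all } j.
\end{equation}
If $W_j=\tau$, then $\SINR_j\ge\SINR_j^0$, because every $W_i\le\tau$. Hence the stopping rule also gives
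\begin{equation}\label{eq:pc2}
\SINR_j>\Lambda\quad\text{for all } j\notin\cJ_0 .
\end{equation}

From now on, $V_1$ and $V_\tau$ both use this profile. By \eqref{eq:pc1}, Theorem~\ref{thm:mask} applies to $V_\tau$ with $\cJ=[K]$ and yields
\begin{equation}\label{eq:coarse}
I(\bm;V_\tau)=o(n\log n).
\end{equation}
Theorem~\ref{thm:blind}, with $\cJ=[K]$ and constant $\Omega$, yields
\begin{equation}\label{eq:fine}
I(\bm;V_1)\ge K(H(\pi)-\log n)-o(n\log n).
\end{equation}

Let $s_1,\dots,s_K$ be the eigenvalues of $B^{\mathsf T}B$. Adding independent noise cannot decrease differential entropy, so $h(V_1)\le h(V_\tau)$. Both outputs are Gaussian given $\bm$, and thus
\begin{align}
I(\bm;V_1)&-I(\bm;V_\tau)\le h(V_\tau\mid\bm)-h(V_1\mid\bm)\nonumber\\
&=(n-K)\log\tau+\frac12\E\sum_{i=1}^K\log\frac{\tau^2+s_i}{1+s_i}.\label{eq:diff}
\end{align}
By \eqref{eq:pc2},
\[
\sum_i\frac1{1+s_i/\tau^2}=\operatorname{tr}Q\le|\cJ_0|+\frac K\Lambda .
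\]
Each $s_i<\tau^2$ contributes more than $1/2$ to this sum, so the expected number of such eigenvalues is $o(n)$. The ratio in \eqref{eq:diff} is at most $\tau^2$ for these eigenvalues and at most $2$ for the others. Combining \eqref{eq:coarse}--\eqref{eq:diff}, we obtain
\[
K(H(\pi)-\log n)\le\frac{n-K}2\log n+o(n\log n),
\]
which is the claim.
\end{proof}

\section{Geometric Codebooks}

To match Theorem~\ref{thm:conv}, each user must occupy $D+1$ dimensions and carry almost $\frac12\log n$ nats in each of $D$ of them. We first design one slot for at most $T$ users, where $T$ is odd and $D\ge1$ is an integer.

Let $\mathbb T=\R/2\pi\mathbb Z$. For $\kappa>0$ and $\omega\in\mathbb T$, define the unit vectors
\begin{align*}
\psi(\omega)&\propto(\kappa^\ell\cos\ell\omega,\ \kappa^\ell\sin\ell\omega)_{\ell=1}^{T}\in\R^{2T},\\
\chi(\omega)&\propto\big(2^{-1/2},(\cos\ell\omega,\sin\ell\omega)_{\ell=1}^{(T-1)/2}\big)\in\R^{T}.
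\end{align*}
The normalizing factors do not depend on $\omega$. For $z=(\omega,y)$ with $y\in\R^{D-1}$, set
\begin{equation}\label{eq:phi}
\phi(z)=\frac{\big(\psi(\omega),\ \chi(\omega)\otimes y\big)}{\sqrt{1+\|y\|^2}}\in\R^{T(D+1)} .
\end{equation}
This is a unit vector. We use it on the thin tube $\mathcal D_\zeta=\mathbb T\times[-\zeta,\zeta]^{D-1}$, where $0<\zeta<1$. Divide each of the $D$ factors of $\mathcal D_\zeta$ into $q$ equal intervals, and let $\Gamma_q$ be the set of the $q^D$ cell centers. The slot codebook $\Phi$ has columns $\phi(z)$, $z\in\Gamma_q$.

\begin{thm}\label{thm:slot}
For every $D$, odd $T$ and $\epsilon>0$, there are $\kappa,\zeta>0$ with the following property. Fix $1\le k\le T$, and let $q\to\infty$, $\lambda q\to0$ and $\sigma/\lambda\to0$, with $\lambda,\sigma>0$. Let $z_1,\dots,z_k$ be i.i.d.\ uniform on $\Gamma_q$, and let $Z'$ be an independent standard Gaussian vector. With probability at least $1-\epsilon-o(1)$, every minimizer over $x\ge0$ of
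\begin{equation}\label{eq:slot}
\frac12\Big\|\sum_{j=1}^k\phi(z_j)+\sigma Z'-\Phi x\Big\|^2+\lambda\langle\one,x\rangle
\end{equation}
satisfies $\hat x_{z_j}\ge1-\epsilon$ for all $j$.
\end{thm}

\begin{proof}
For small $\kappa$ and $\zeta$ and most configurations, the residual cap converges to a cap that touches the tube only at the transmitted points, with positive curvature there. The solution then consists of $k$ clusters of diameter $O(1/q)$. The data fix their centroids to within $o(1/q)$, and curvature forces almost all their mass onto the transmitted points. The complete argument is in Appendix~\ref{app:slot}.
\end{proof}

\section{Per-User Error Probability and Capacity}

\begin{thm}\label{thm:main}
Fix $P>0$, and consider admissible codes with relaxed ML decoders.

(a) If $0<\beta<1/2$, the supremum of $\liminf_n\eta_n$ over reliable schemes is $1-\beta$. If $\beta>1/2$, there is no reliable scheme.

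(b) Let $\pi$ be uniform on $\lfloor n^d\rfloor$ messages, with $d>1$. A reliable scheme exists if $\beta<1/\lfloor2d\rfloor$, and none exists if $\beta>\min\{1/2,1/(2d-1)\}$.

In both parts, spherical codebooks and the nonnegative LASSO suffice for achievability.
\end{thm}

\begin{proof}
The converses are Theorems~\ref{thm:half} and~\ref{thm:conv}. For (b), note that $\eta_n\to2\beta(d-1)$.

For achievability in (a), fix real numbers $\bar D\ge1$, $\alpha>0$ and $0<\gamma<\gamma'<1/2$ with
\[
(1+\alpha)\beta(\bar D+1)<1 .
\]
Fix $\epsilon\in(0,1/2)$, and choose an odd $T$ so large that a Poisson variable of mean $T/(1+\alpha)$ is less than $T$ with probability at least $1-\epsilon$.

Use $N=\lceil(1+\alpha)K/T\rceil$ slots on disjoint coordinates. Give $\lfloor(\bar D-\lfloor\bar D\rfloor)N\rfloor$ of them the parameter $D=\lfloor\bar D\rfloor+1$, and give the others $D=\lfloor\bar D\rfloor$. For large $n$, they occupy at most $NT(\bar D+1)<n$ coordinates. Each slot uses the codebook of Theorem~\ref{thm:slot} with $q=\lfloor n^\gamma\rfloor$, scaled by $\sqrt{nP}$. The law $\pi$ picks a uniform slot and then a uniform codeword in it. Decode with $b=\infty$, no sum constraint, and $c=nP\lambda\one$, where $\lambda=n^{-\gamma'}$.

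After division by $nP$, program \eqref{eq:dec} splits into copies of \eqref{eq:slot} with $\sigma=(nP)^{-1/2}$. The number of other users in the slot of a given user converges in law to the Poisson variable above. Let $\mathcal G$ be the set of transmitted messages with $\hat x_m\ge1-\epsilon$ for every minimizer. By Theorem~\ref{thm:slot} and the collision bound,
\[
\E|\mathcal G|\ge(1-2\epsilon-o(1))K .
\]
Comparing the objective at $\hat x$ and $x^*$ gives
\[
\langle\one,\hat x\rangle\le K+\Delta,\qquad \Delta=\frac{\|Z\|^2}{2nP\lambda},\qquad \E\Delta=o(K).
\]
Hence at most $(K+\Delta)/(1-\epsilon)$ entries of $\hat x$ reach $1-\epsilon$, and $\hat\cS$ omits at most $(K+\Delta)/(1-\epsilon)-K$ elements of $\mathcal G$. Thus $\limsup_n\PUPE\le4\epsilon$.

Now let $\epsilon\to0$ with $n$, slowly enough that $\PUPE\to0$ and $T\le\log n$. Then $N=n^{1-o(1)}$, so the codes are admissible and $H(\pi)=(1+\gamma\bar D+o(1))\log n$. Therefore $\eta_n\to2\beta\gamma\bar D$. This approaches $1-\beta$ as $\gamma\uparrow1/2$ and $\bar D\uparrow1/\beta-1$.

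For (b), take $\bar D=D=\lfloor2d\rfloor-1$, so that $\gamma=(d-1)/D<1/2$, and take $q=\lfloor(M/N)^{1/D}\rfloor=n^{\gamma+o(1)}$. The slots hold $Nq^D=(1-o(1))M$ messages. Map the remaining messages to one codeword of energy $nP$ on an unused coordinate, and count their users as errors. The same analysis applies whenever $\beta(D+1)<1$.
\end{proof}

The bounds in (b) coincide for $1<d<3/2$, and their gap vanishes as $2d$ increases to an integer. When $2d$ is not an integer, the achievable load exceeds $1/(2d)$. That value is given as a necessary bound in \cite{Mir}, but its derivation counts ordered message tuples, which subset recovery does not require.

\section{Conclusion}

For admissible codes and $\beta<1/2$, relaxed ML decoding achieves the fraction $1-\beta$ of the sum capacity and no more. It cannot be reliable for $\beta>1/2$. Codebook design therefore removes the logarithmic loss of convex decoding with Gaussian codebooks, but a loss of one channel use per user remains.

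For equiprobable messages with $d\ge3/2$, our two bounds on $n/K$ differ by up to one, and we have not determined the exact threshold. We conjecture that it is $\lfloor2d\rfloor$ when $2d$ is not an integer. We also do not settle achievability at $\beta=1/2$ or give a rate of decay for the error probability. The converse concerns the programs \eqref{eq:dec}. It does not cover strictly convex penalties, and it is not a lower bound for general polynomial-time decoders.

\appendices

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}

\begin{proof}
(a) The nonzero vector $(R,-\theta,-1)$ is orthogonal to $(a_m,1,c_m)$ for every $m$ on the boundary. By genericity, the boundary has at most $n+1$ elements. Without a sum constraint, the same argument with $(R,-1)$ and $(a_m,c_m)$ gives at most $n$.

Let $x'$ be another minimizer. Strict convexity of the squared norm gives $Ax'=A\hat x$, and hence $\langle c,x'\rangle=\langle c,\hat x\rangle$. It follows that
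\[
\sum_m(g_m-\theta)(\hat x_m-x'_m)=0 .
\]
Every term is nonnegative by \eqref{eq:kkt}, so $x'$ and $\hat x$ agree off the boundary. The boundary vectors $(a_m,1)$, or $a_m$ if there is no sum constraint, are linearly independent. Thus $x'=\hat x$.

(b) Fix $n$, $\bm$ and $Z$. We use two successive perturbations. First replace $c$ by $c+\rho\one$ with $\rho\downarrow0$. Comparing objectives shows that the coordinate sum of a new minimizer is at most that of any old minimizer. Second, with $c>0$, move $(A,c)$ slightly to a generic pair that obeys the power constraint. Such pairs are dense, because each minor is a nonzero polynomial in $(A,c)$. The minimizers remain bounded because $c$ stays away from zero.

In both cases, as the perturbation tends to zero, every limit point of perturbed minimizers is an unperturbed minimizer. The condition that $\hat\cS$ indexes $K$ largest entries is closed, and there are finitely many sets $\hat\cS$. Hence, for all small enough perturbations, every possible output was already a possible output. By the reverse Fatou lemma, the perturbations can be chosen to increase $\PUPE$ by at most $1/n$.

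(c) Since $M\ge2K$ for large $n$, ties can be broken so that $\hat\cS$ contains no transmitted message with $\hat x_m=0$. Reliability then shows that the expected number of users with $\hat x_{m_j}=0$ is $o(n)$. This settles the case $b=\infty$.

Let $b=1$. Ties can also be broken so that $\hat\cS$ contains $\min\{K,|\cU\setminus\cS|\}$ untransmitted messages. Reliability and the collision bound give $|\cU\setminus\cS|/n\to0$ in probability. In particular, $|\cU|\le2K$ w.h.p.

Condition on $Y'=Y-a_{m_1}$, which is independent of $m_1$. Let $\mathcal E$ be the set of messages $m$ for which the minimizer with observation $Y'+a_m$ has $\hat x_m=1$ and $|\cU|\le2K$. We claim that
\begin{equation}\label{eq:cavity}
|\mathcal E|\le2K+n+1 .
\end{equation}

Let $F$ be the objective with observation $Y'$. For $m\in\mathcal E$, write the minimizer for $Y'+a_m$ as $x^{(m)}+e_m$. Then $x^{(m)}$ is the unique minimizer of $F$ over $x\in[0,1]^M$ with $x_m=0$, and with $\langle\one,x\rangle=t-1$ if there is a sum constraint.

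Suppose $\mathcal E$ is nonempty, and choose $m_0\in\mathcal E$ minimizing $F(x^{(m_0)})$. Let $g$ and $\theta$ satisfy \eqref{eq:kkt} for the observation $Y'+a_{m_0}$. We show that $g_m\ge\theta$ for every $m\in\mathcal E$. This follows from \eqref{eq:kkt} if $m=m_0$ or $x^{(m_0)}_m>0$. Otherwise, $x^{(m_0)}$ is feasible in the problem defining $x^{(m)}$, so $x^{(m)}=x^{(m_0)}$ by the choice of $m_0$ and uniqueness. The observations $Y'+a_m$ and $Y'+a_{m_0}$ then have the same residual, and hence the same $g$. The minimizer for $Y'+a_m$ has entry $1$ at $m$ and entry $0$ at $m_0$, so \eqref{eq:kkt} gives $g_m\ge g_{m_0}\ge\theta$.

Thus $\mathcal E$ lies in a single residual cap. That cap has at most $2K$ saturated elements and at most $n+1$ boundary elements, which proves \eqref{eq:cavity}. By \eqref{eq:adm},
\[
\mathbb P[m_1\in\cU]\le\mathbb P[|\cU|>2K]+(2K+n+1)n^{-1-\delta}\to0 .
\]
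Symmetry among the users and Markov's inequality complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}

\begin{proof}
Round $W_jG_j$ to the nearest multiple $w_j$ of $n^{-2}$, and put
\[
\tilde V=\sum_jw_ja_{m_j}+Z .
\]
Given $(\bm,G)$, the means of $\tilde V$ and $V_1$ differ in norm by at most $Kn^{-2}\sqrt{nP}\to0$. The total variation distance between the laws of $(\bm,\tilde V)$ and $(\bm,V_1)$ therefore tends to zero.

Let $\hat x$ and $\cU$ come from the original observation $Y=Ax^*+Z$. Call user $j$ \emph{good} if $w_j\ge1$ and $0<\hat x_{m_j}<b$, and \emph{bad} otherwise. We have $\mathbb P[w_j<1]\le\mathbb P[G_j<1]\to0$. Together with Theorem~\ref{thm:cap}(c), this gives $\epsilon'_n\to0$ such that w.h.p.\ there are at most $\epsilon'_nn$ bad users, $|\cU|\le\epsilon'_nn$, and $\max_j|w_j|\le n$.

Set $v=\sum_{j\text{ good}}(w_j-1)e_{m_j}\ge0$. Then
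\begin{equation}\label{eq:clean}
\tilde V-\sum_{j\text{ bad}}(w_j-1)a_{m_j}-A\one_{\cU}=Y+Av-A\one_{\cU}.
\end{equation}
Apply \eqref{eq:dec} to this observation with the columns in $\cU$ deleted and $b=\infty$. If there is a sum constraint, change its value to $t-|\cU|+\langle\one,v\rangle$. The vector $\hat x+v-\one_{\cU}$ is feasible and has the original residual $R$. It satisfies \eqref{eq:kkt} with the original $\theta$, since $g_m\le\theta$ off $\cU$ and $v$ is supported on the boundary. By Theorem~\ref{thm:cap}(a), it is the unique minimizer, and its support has at most $n+1$ elements. This support contains the message of every good user. Adding the messages of the bad users gives a list of size at most $2n$ that contains $\cS$.

The list is determined by $\tilde V$, the set $\cU$, the pairs $(m_j,w_j)$ of the bad users, and the number $\langle\one,v\rangle$. Within the bounds above, the last three items have $n^{O(\epsilon'_nn+1)}=e^{o(n\log n)}$ possible values. Trying all of them, and discarding infeasible programs, assigns to each observation a family of $e^{o(n\log n)}$ lists of size at most $2n$. With high probability, some list assigned to $\tilde V$ contains $\cS$. By the total variation bound, the same holds for $V_1$.

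Given $V_1$ and $\Omega$, describe $\bm_{\cJ}$ by first stating whether such a list exists. If it does, give its index and the position of each $m_j$, $j\in\cJ$, in it. Otherwise give the messages directly. The expected cost is at most
\[
\log2+o(n\log n)+\E|\cJ|\log(2n)+o(1)\,K\log M ,
\]
and \eqref{eq:blind} follows from \eqref{eq:adm}.
\end{proof}

\section{Proof of Theorem \ref{thm:mask}}\label{app:mask}

We use the paving theorem of Marcus, Spielman and Srivastava.

\begin{thm}(\textit{Paving}) \cite{MSS}\label{thm:paving}
For $0<\epsilon<1$, the index set of any real symmetric matrix $X$ with zero diagonal can be partitioned into $O(\epsilon^{-4})$ classes $\cI$, each satisfying $\|X_{\cI\cI}\|\le\epsilon\|X\|$ in operator norm. The implied constant is absolute.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:mask}]
Since $0\preceq Q\preceq\Id$, the matrix $Q-\operatorname{diag}Q$ has norm at most one. For each $\bm$, fix a paving of it with $\epsilon=1/(10\Lambda)$, and intersect the classes with $\cJ$. This partitions $\cJ$ into $\cJ_1,\dots,\cJ_r$, where $r=O(\Lambda^4)$ is deterministic and empty classes are allowed. For $j\in\cJ$ and large $n$, we have $Q_{jj}\ge1/(5\Lambda)$. Hence
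\begin{equation}\label{eq:paved}
Q_{\cJ_s\cJ_s}\succeq\frac1{10\Lambda}\Id,\qquad s=1,\dots,r .
\end{equation}
Let $\Omega=(W,\cJ_1,\dots,\cJ_r)$. Each $W_j$ takes $O(\log n)$ values, so $H(\Omega)=O(n\Lambda)$.

Fix $s$, and write $\cI=\cJ_s$ and $\Sigma=\sigma^2\Id+B_{\cI^c}B_{\cI^c}^{\mathsf T}$. Given $\bm$ and $G_{\cI}$, the output $V_\sigma$ has law
\[
\mathcal N\big(B_{\cI}G_{\cI}+\Lambda B_{\cI^c}\one,\ \Sigma\big).
\]
The reference law $\mathcal N(\Lambda B_{\cI^c}\one,\Sigma)$ depends only on $(\Omega,\bm_{\cI^c})$. Conditional mutual information is at most the mean relative entropy to such a reference law. By \eqref{eq:schur} and \eqref{eq:paved},
\begin{align}
I(\bm_{\cI};V_\sigma\mid\Omega,\bm_{\cI^c})
&\le\tfrac12\E\big[G_{\cI}^{\mathsf T}B_{\cI}^{\mathsf T}\Sigma^{-1}B_{\cI}G_{\cI}\big]\nonumber\\
&\le5\Lambda(1+\Lambda^2)K .\label{eq:leak}
\end{align}

The set $\cI$ is fixed given $\Omega$, so nonnegativity of relative entropy gives
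\[
H(\bm_{\cI^c}\mid\Omega)\le\E\sum_{j\notin\cI}\log\frac1{\pi(m_j)} .
\]
Also, $H(\bm\mid\Omega)=KH(\pi)-H(\Omega)$. Subtracting these and using \eqref{eq:leak}, we get
\begin{equation}\label{eq:group}
H(\bm_{\cI}\mid V_\sigma,\Omega,\bm_{\cI^c})\ge\E\sum_{j\in\cI}\log\frac1{\pi(m_j)}-O(n\Lambda^3).
\end{equation}
By the chain rule, and because conditioning reduces entropy,
\[
H(\bm_{\cJ}\mid V_\sigma,\Omega)\ge\sum_{s=1}^rH(\bm_{\cJ_s}\mid V_\sigma,\Omega,\bm_{\cJ_s^c}).
\]
Summing \eqref{eq:group} over the $r$ classes proves \eqref{eq:mask}.
\end{proof}

\section{Proof of Theorem \ref{thm:slot}}\label{app:slot}

For $u\in\R^{T(D+1)}$, let $f_u(z)=1-\langle u,\phi(z)\rangle$. The following is the nondegeneracy condition of \cite{DP15}, in its form for nonnegative measures.

\begin{defn}(\textit{Regular configuration}):
Distinct interior points $z_1,\dots,z_k$ of $\mathbb T\times[-1,1]^{D-1}$ are regular if two conditions hold. First, the $k(D+1)$ vectors $\phi(z_j)$, $\partial_i\phi(z_j)$ are linearly independent. Second, let $u^*$ be the minimum-norm solution of
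\begin{equation}\label{eq:cert}
f_u(z_j)=0,\quad\nabla f_u(z_j)=0,\qquad j\in[k].
\end{equation}
Then $f_{u^*}$ has a positive definite Hessian at each $z_j$ and is positive at all other points of the domain.
\end{defn}

Regularity is an open condition. Indeed, linear independence makes $u^*$ continuous in the points. Under a small perturbation, \eqref{eq:cert} and the Hessians keep $f_{u^*}$ positive near the points, and compactness keeps it positive elsewhere.

\begin{lemma}\label{lem:reg}
There are $\kappa,\zeta>0$ such that, for each $1\le k\le T$, $k$ i.i.d.\ uniform points of $\mathcal D_\zeta$ are regular with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Fix distinct $\omega_1,\dots,\omega_k$. We show that the points $(\omega_j,0)$ are regular for all small $\kappa$. Let
\[
F(\omega)=\prod_j\big(1-\cos(\omega-\omega_j)\big),
\]
and let $\bar F>0$ be its mean. A trigonometric polynomial of degree at most $k$ with double zeros at all $\omega_j$ is a multiple of $F$, so it vanishes if its mean is zero. Hence
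\begin{equation}\label{eq:herm}
p\mapsto\big(p(\omega_j),p'(\omega_j)\big)_{j\le k}
\end{equation}
is a bijection from the mean-zero trigonometric polynomials of degree at most $k$ onto $\R^{2k}$. In particular, the vectors $\psi(\omega_j),\psi'(\omega_j)$ are independent. The vectors $\chi(\omega_j)$ are also independent, by trigonometric interpolation.

At $(\omega_j,0)$, the value and partial derivatives of $\phi$ are
\[
(\psi(\omega_j),0),\quad(\psi'(\omega_j),0),\quad(0,\chi(\omega_j)\otimes e_i).
\]
The first condition follows. Moreover, the equations \eqref{eq:cert} decouple, and the second block of $u^*$ is zero. Thus
\[
f_{u^*}(\omega,y)=1-\frac{p(\omega)}{\sqrt{1+\|y\|^2}} ,
\]
where $p=\operatorname{Re}\sum_{\ell=1}^Tp_\ell e^{i\ell\omega}$ minimizes $\sum_\ell|p_\ell|^2\kappa^{-2\ell}$ subject to $p(\omega_j)=1$ and $p'(\omega_j)=0$.

The polynomial $1-F/\bar F$ is feasible and has degree $k$, so the minimum is $O(\kappa^{-2k})$ as $\kappa\to0$. Therefore $p_\ell=O(\kappa)$ for $\ell>k$. The bijection \eqref{eq:herm} then shows that $1-p\to F/\bar F$ coefficientwise. Since $F''(\omega_j)>0$ and $1-p$ has double zeros at the $\omega_j$, for small $\kappa$ we have $p''(\omega_j)<0$ and $p<1$ away from these points. So $f_{u^*}$ vanishes only at the points $(\omega_j,0)$, is positive elsewhere, and has Hessian $\operatorname{diag}(-p''(\omega_j),\Id_{D-1})$ there.

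By dominated convergence, we can fix $\kappa$ so that, for uniform $\omega_j$ and each $k\le T$, the points $(\omega_j,0)$ are regular with probability at least $1-\epsilon/2$. By openness, each such configuration stays regular when the $y$-coordinates are small enough. A second application of dominated convergence supplies $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slot}]
Take $\kappa,\zeta$ from Lemma~\ref{lem:reg}. Let $z_1^\circ,\dots,z_k^\circ$ be i.i.d.\ uniform on $\mathcal D_\zeta$, and realize $z_j$ as the center of the cell containing $z_j^\circ$. Fix $Z'$ and a regular configuration $(z_j^\circ)$ in the interior of $\mathcal D_\zeta$. By Fatou's lemma, it suffices to prove that $\hat x_{z_j}\to1$ along every sequence of minimizers. Constants below may depend on these fixed data.

\emph{The residual converges.} Let $u^\circ$ and $u^*$ be the minimum-norm solutions of \eqref{eq:cert} for $(z_j^\circ)$ and $(z_j)$. For large $q$, the configuration $(z_j)$ is regular, and $u^*\to u^\circ$. Write the residual of \eqref{eq:slot} as $\lambda u$, so that
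\begin{equation}\label{eq:res}
\lambda u-\sigma Z'=\sum_j\phi(z_j)-\Phi\hat x .
\end{equation}
By \eqref{eq:kkt}, $f_u\ge0$ on $\Gamma_q$, with equality on the support of $\hat x$. Taking the inner product of \eqref{eq:res} with $u^*-u$ gives
\[
\langle u^*-u,\lambda u-\sigma Z'\rangle=\sum_jf_u(z_j)+\sum_z\hat x_zf_{u^*}(z).
\]
All terms on the right are nonnegative. Since $\sigma/\lambda\to0$, it follows that $u$ is bounded, that $f_u(z_j)\to0$, and that every limit point $\bar u$ satisfies $\|\bar u\|^2\le\langle u^\circ,\bar u\rangle$. The function $f_{\bar u}$ is nonnegative on $\mathcal D_\zeta$ and vanishes at the interior points $z_j^\circ$. So $\bar u$ solves \eqref{eq:cert} for these points and has norm at most $\|u^\circ\|$. Hence $u\to u^\circ$.

\emph{The support forms small clusters.} There are $\nu>0$ and disjoint closed balls $O_j\subset\mathcal D_\zeta$ centered at the $z_j^\circ$ such that, for large $q$, $\nabla^2f_u\succeq2\nu\Id$ on each $O_j$ and $f_u>0$ on the rest of $\mathcal D_\zeta$. The minimizer $o_j$ of $f_u$ on $O_j$ tends to $z_j^\circ$, so it is a critical point. Some grid point lies within $O(1/q)$ of $o_j$, and $f_u\ge0$ there. Thus $f_u(o_j)\ge-O(q^{-2})$. By strong convexity, every zero of $f_u$ in $O_j$ lies within $O(1/q)$ of $o_j$. In particular, this holds for the support points of $\hat x$ in $O_j$.

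\emph{The centroids are accurate.} Let $\mu_j$ be the mass of $\hat x$ in $O_j$, and let $\bar z_j$ be its centroid, with $\bar z_j=o_j$ if $\mu_j=0$. Comparing the objective with its value at the transmitted vector gives $\sum_j\mu_j\le k+\sigma^2\|Z'\|^2/(2\lambda)=O(1)$. Taylor expansion about each centroid and \eqref{eq:res} give
\begin{equation}\label{eq:cent}
\sum_j\mu_j\phi(\bar z_j)-\sum_j\phi(z_j)=O(\lambda+q^{-2})=o(1/q).
\end{equation}
Since $\bar z_j\to z_j^\circ$ and the vectors $\phi(z_j^\circ)$ are independent, $\mu_j\to1$. By regularity, the map from $k$ masses and positions to the corresponding weighted sum of values of $\phi$ has an injective differential at $(1,z_j^\circ)_{j\le k}$. It is therefore bi-Lipschitz nearby, and \eqref{eq:cent} yields $\|\bar z_j-z_j\|=o(1/q)$.

\emph{The mass concentrates.} We now have $\|z_j-o_j\|=O(1/q)$, so $\|\nabla f_u(z_j)\|=O(1/q)$. For a support point $z\in O_j$, strong convexity and $f_u(z_j)\ge0$ give
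\[
0=f_u(z)\ge\langle\nabla f_u(z_j),z-z_j\rangle+\nu\|z-z_j\|^2 .
\]
Multiplying by $\hat x_z$ and summing, we obtain
\[
\nu\sum_{z\in O_j}\hat x_z\|z-z_j\|^2\le\mu_j\|\nabla f_u(z_j)\|\,\|\bar z_j-z_j\|=o(q^{-2}).
\]
Distinct grid points are at least $2\zeta/q$ apart. The mass in $O_j\setminus\{z_j\}$ is therefore $o(1)$, and $\hat x_{z_j}\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Polyanskiy} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{Chen} X.~Chen, T.-Y.~Chen, and D.~Guo, ``Capacity of Gaussian many-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{CCS} V.~K.~Amalladinne, J.-F.~Chamberland, and K.~R.~Narayanan, ``A coded compressed sensing scheme for unsourced multiple access,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{Mir} N.~Mirhosseini, ``Hemispherical concentration subset recovery in many-access Gaussian multiple-access channels,'' arXiv:2604.03987, 2026.

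\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.

\bibitem{DT09} D.~L.~Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{Wainwright} M.~J.~Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{CM} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{DT05} D.~L.~Donoho and J.~Tanner, ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~102, 2005.

\bibitem{ZJ} H.~B.~Zarucha and P.~Jung, ``Non-negative sparse recovery at minimal sampling rate,'' arXiv:2409.00503, 2024.

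\bibitem{ZT} L.~Zheng and D.~N.~C.~Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{UY} S.~Ulukus and R.~D.~Yates, ``Adaptive power control and MMSE interference suppression,'' \emph{Wireless Networks}, vol.~4, 1998.

\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Low complexity schemes for the random access Gaussian channel,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{DP15} V.~Duval and G.~Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, 2015.

\bibitem{DP17} V.~Duval and G.~Peyr\'e, ``Sparse regularization on thin grids I: the Lasso,'' \emph{Inverse Problems}, vol.~33, 2017.

\bibitem{McMullen} P.~McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol.~17, 1970.

\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol.~182, 2015.

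\end{thebibliography}

\end{document}
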